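# Why Learning of Large-Scale Neural Networks Can Fail on Three Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang (2019) argued that a large, randomly initialized neural network reaches zero loss with probability one, because its disparity matrix keeps full rank during training. We show that no guarantee of this kind can hold uniformly over the data, even with a small positive success probability. For a fully connected tanh network of any depth and widths, and any initial distribution with a density, we construct three samples with labels $1,0,1$ on which gradient descent converges to a non-global local minimum with probability arbitrarily close to one. In wide networks this happens although the disparity matrix and the training Jacobian have full rank at every iterate. For gradient flow with one hidden layer, two samples already cause failure, and one sample cannot. The two-sample example gives polynomial lower bounds on the necessary width in the kernel scaling. In the mean-field scaling, it gives a single training set that defeats every width from a fixed range of initial weights.

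## 1 Introduction

Wide networks with analytic activations have a benign loss surface. Once a hidden layer is as wide as the training set is large, the Jacobian has full rank at almost every weight vector (Nguyen and Hein, 2017), and there are no sub-optimal basins (Li et al., 2022). Jiang (2019) proposed to turn generic full rank into a convergence theorem. His Theorem 2 asserts that gradient descent reaches zero loss if the *disparity matrix*, which does not depend on the data, has full rank at every iterate. He concludes that sufficiently large networks succeed with probability one.

The established convergence theorems ask for more. In the kernel regime, they need a width that is polynomial in the inverse of the least eigenvalue of a data-dependent kernel (Du et al., 2019; Oymak and Soltanolkotabi, 2020). In the mean-field regime, they need infinite width and a support condition on the initialization (Chizat and Bach, 2018).

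Earlier negative results do not decide whether these extra conditions are needed for analytic activations. Ding et al. (2022) and Petzka and Sminchisescu (2021) construct bad local minima of wide smooth networks, but do not show that random initialization is likely to lead to them. The closest work is Boursier and Flammarion (2025), who prove that arbitrarily wide two-layer ReLU networks with small initialization fail on three samples; see also Holzmüller and Steinwart (2022). Those arguments use the activation patterns of a piecewise linear network, whose Jacobian can be rank deficient on an open set of weights. A wide analytic network has no such set.

In this paper we prove failure with high probability while full rank is maintained. To our knowledge, this is the first such result for a standard analytic activation at arbitrary width, and it holds at every depth.

The mechanism has two steps. On small inputs the network is nearly linear, and fitting the linear trend of the labels aligns the signs of all its neurons. An aligned tanh network is concave along the data, so it cannot fit convex labels. The main work is to show that training never undoes this alignment, however long it runs.

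We borrow several tools. These are the conservation laws of linear networks (Arora et al., 2018), the resulting rank-one alignment (Ji and Telgarsky, 2019), and the gradient inequality of Polyak (1963). The description of early training by an ascent flow also appears in Zhou et al. (2022) and Kumar and Haupt (2025).

## 2 Problem Formulation

### 2.1 Networks and Training

The training set consists of $T$ samples $(\mathbf x_i,y_i)\in[0,1]^K\times\mathbb R$. A network of depth $L\ge2$ and its objective are

$$f_{\mathbf w}(\mathbf x)=W_L\tanh\big(W_{L-1}\cdots\tanh(W_1\mathbf x)\big),\qquad Q(\mathbf w)=\frac12\sum_{i=1}^T\big(f_{\mathbf w}(\mathbf x_i)-y_i\big)^2 .$$

All $M$ weights $\mathbf w=(W_1,\dots,W_L)$ are trained. Biases are discussed in Section 4.

We study gradient flow $\dot{\mathbf w}=-\nabla Q(\mathbf w)$, which exists for all time because $Q\ge0$. We also study gradient descent

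$$\mathbf w^{(k+1)}=\mathbf w^{(k)}-h_k\nabla Q(\mathbf w^{(k)}),$$

with preset step sizes $h_k>0$ satisfying $\sum_kh_k=\infty$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm.

### 2.2 Disparity Matrix vs. Training Jacobian

Fix any $N$ distinct frequencies $\mathbf k\in\mathbb Z^K$. The disparity matrix is the $M\times N$ matrix

$$\mathbf H(\mathbf w)_{j,\mathbf k}=\int_{[0,1]^K}\frac{\partial f_{\mathbf w}(\mathbf x)}{\partial w_j}\,e^{-2\pi i\,\mathbf k\cdot\mathbf x}\,d\mathbf x .$$

This matrix involves a Fourier truncation. To show that truncation is not the cause of failure, we also consider the exact $M\times T$ Jacobian $\mathbf J(\mathbf w)$, whose columns are $\nabla_{\mathbf w} f_{\mathbf w}(\mathbf x_i)$. A stationary point at which $\mathbf J$ has rank $T$ has zero loss.

## 3 Main Results

### 3.1 Learning Two Samples with One Hidden Layer

Let $K=1$ and

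$$f(x)=\kappa\sum_{j=1}^m a_j\tanh(v_jx).$$

The fixed factor $\kappa>0$ covers the plain ($\kappa=1$), kernel ($\kappa=m^{-1/2}$) and mean-field ($\kappa=1/m$) scalings. Fix $0\le y<\alpha<1$ and take the samples

$$(\alpha\delta,\;y),\qquad(\delta,\;1).\tag{1}$$

The best function of the form $x\mapsto cx$ has loss

$$Q_{\rm lin}=\frac{(\alpha-y)^2}{2(1+\alpha^2)}>0.$$

Two neurons can reach zero loss, since $\tanh(\alpha z)/\tanh z$ is not constant.

Write $\rho_1=y-f(\alpha\delta)$ and $\rho_2=1-f(\delta)$ for the residuals. Set $z_j=\delta v_j$ and

$$g(z)=\alpha\rho_1\operatorname{sech}^2(\alpha z)+\rho_2\operatorname{sech}^2z,\qquad \lambda=g(0)=\alpha\rho_1+\rho_2,\qquad\mu=\alpha\rho_2-\rho_1 .$$

The gradient flow is

$$\dot a_j=\kappa\int_0^{z_j}g(z)\,dz,\qquad\dot v_j=\kappa\delta\,a_j\,g(z_j).\tag{2}$$

If all $a_j,v_j\ge0$, then $f$ is concave on $[0,\infty)$ and $f(0)=0$, so $f(\alpha\delta)\ge\alpha f(\delta)$. In that case

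$$\mu\ge\alpha-y,\qquad Q=\frac{\lambda^2+\mu^2}{2(1+\alpha^2)}\ge Q_{\rm lin}.\tag{3}$$

Finally, let

$$\psi(z)=\tanh z-\tfrac z2\operatorname{sech}^2z=\tfrac z2+\tfrac{z^3}6+O(z^5).$$

Fix $z_*\in(0,1)$ such that $\psi(z)/z$ is positive and increasing on $(0,z_*]$.

**Lemma 1.** *Gradient flow never leaves the set on which*

$$g(0)>0>g(z_*),\qquad 0<z_j<z_*\ \text{ and }\ a_j>v_j/\sqrt2\quad\text{for all }j.$$

**Proof:** Suppose there is a first exit time $t_1$. Up to and including $t_1$, the weak inequalities hold. Hence $\rho_1\ge-\rho_2/\alpha$, and (3) gives $(1+\alpha^2)\rho_2=\lambda+\alpha\mu>0$. We check that every inequality is still strict at $t_1$.

First,

$$\frac d{dt}\Big(a_j^2-\frac{v_j^2}2\Big)=2\kappa a_j\big[\rho_1\psi(\alpha z_j)+\rho_2\psi(z_j)\big]\ge2\kappa a_j\rho_2\Big[\psi(z_j)-\frac{\psi(\alpha z_j)}\alpha\Big]\ge0 .$$

So $a_j>v_j/\sqrt2$ at $t_1$.

Second, $g$ is uniformly Lipschitz in $z$ up to time $t_1$, and $g(0)\ge0\ge g(z_*)$. By (2), there is a finite $C$ with

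$$-Cz_j\le\dot z_j\le C(z_*-z_j).$$

Grönwall's inequality gives $0<z_j<z_*$ at $t_1$.

Third, $g(z)/\operatorname{sech}^2(\alpha z)$ is strictly decreasing for $z\ge0$, because $\rho_2>0$ and $\alpha<1$. If $g(0)=0$ at $t_1$, then $g<0$ on $(0,z_*]$. By (2), every weight then has negative derivative, so both residuals have positive derivative. Thus $\frac d{dt}g(0)>0$, which is impossible when $g(0)$ first reaches zero from above.

If instead $g(z_*)=0$ at $t_1$, then $g>0$ on $[0,z_*)$. The same argument gives $\frac d{dt}g(z_*)<0$, which is impossible when $g(z_*)$ first reaches zero from below. ∎

**Theorem 1.** *There is $c=c(\alpha,y)>0$ with the following property. For the initial weights, put*

$$\gamma=\min_j|a_j+v_j|,\qquad R^2=\max_j(a_j^2+v_j^2),\qquad Z=\sum_j(a_j+v_j)^2 .$$

*Suppose that $\gamma>0$ and*

$$0<\delta\le\frac{c\,\gamma}{R^3}\min\Big\{\frac1{\kappa m},\ \kappa Z\Big\}.\tag{4}$$

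*Then gradient flow on the samples (1) satisfies $Q\ge Q_{\rm lin}$ for all time.*

**Proof:** Changing the signs of both weights of a neuron commutes with training. We may therefore assume that $u_j=a_j+v_j$ is initially positive. Put $d_j=a_j-v_j$. Since $Q$ is non-increasing, it suffices by (3) to show that the flow enters the set of Lemma 1. All constants below depend only on $\alpha$ and $y$.

Both initial outputs are at most $\kappa\delta mR^2\le\sqrt2c$ in absolute value. For small $c$, we thus have $\lambda>1/2$ initially and $|(\rho_1,\rho_2)|\le2$ forever. Next,

$$(1+\alpha^2)g(z)=\lambda\big(\alpha^2\operatorname{sech}^2\alpha z+\operatorname{sech}^2z\big)-\alpha\mu\big(\operatorname{sech}^2\alpha z-\operatorname{sech}^2z\big).$$

Hence we can fix $\lambda_0\in(0,1/2)$ such that $\lambda=\lambda_0$ and $\mu\ge\alpha-y$ together imply $g(z_*)<0$.

Until $\lambda$ first reaches $\lambda_0$, use the time $\tau$ defined by $d\tau=\kappa\delta\lambda\,dt$. Since $g(z)=\lambda+O(z^2)$, the flow becomes

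$$\frac{da_j}{d\tau}=\big(1+O(z_j^2)\big)v_j,\qquad\frac{dv_j}{d\tau}=\big(1+O(z_j^2)\big)a_j .$$

Define $\tau_*$ by $\delta^2R^3e^{2\tau_*}=c_1\gamma$, where the small constant $c_1$ is chosen before $c$. We claim that for $\tau\le\tau_*$,

$$a_j^2+v_j^2\le2R^2e^{2\tau}.\tag{5}$$

Indeed, the logarithmic derivative of the left side is at most $2+O(z_j^2)$. While (5) holds, $\int z_j^2\,d\tau\le\delta^2R^2e^{2\tau}\le\sqrt2c_1$, so equality in (5) is never reached. For small $c_1$, (5) also gives $|z_j|<z_*$.

Variation of constants now yields

$$|u_j-u_j(0)e^\tau|+|d_j-d_j(0)e^{-\tau}|\le C\delta^2R^3e^{3\tau}\le\frac{\gamma e^\tau}{100}.$$

Consequently,

$$e^{2\tau}\ge\frac{40R}\gamma\quad\Longrightarrow\quad u_j\ge0.99\,u_j(0)e^\tau\ \text{ and }\ |d_j|\le\frac{u_j}8\quad\text{for all }j.\tag{6}$$

The conclusion of (6) implies $a_j>v_j/\sqrt2>0$.

We show that $\lambda$ reaches $\lambda_0$ no later than $\tau_*$. Otherwise $\tau$ reaches $\tau_*$ in finite time. Multiplying the two bounds in (4) and using $Z\le2mR^2$ gives

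$$e^{2\tau_*}\ge \frac{c_1R}{2c^2\gamma}.$$

So (6) applies at $\tau_*$. For an absolute constant $c_2>0$ and small $c$, it gives

$$f(\delta)\ge c_2\kappa\delta Ze^{2\tau_*}=\frac{c_1c_2\,\kappa Z\gamma}{\delta R^3}\ge\frac{c_1c_2}c>3 .$$

This contradicts $|\rho_2|\le2$.

At the time when $\lambda=\lambda_0$, inequality (5) gives

$$\tfrac12\le|f(\alpha\delta)|+|f(\delta)|\le2\kappa\delta mR^2e^{2\tau}.$$

By (4), $e^{2\tau}\ge R/(4c\gamma)$, so (6) applies. Then (3) and the choice of $\lambda_0$ give $g(z_*)<0$. All conditions of Lemma 1 now hold. ∎

**Corollary 1.** *There is $c'=c'(\alpha,y)>0$ such that $Q\ge Q_{\rm lin}$ for all time in each of the following cases.*

| Initial weights | Scaling $\kappa$ | Condition | Probability |
|---|---|---|---|
| i.i.d. $\mathcal N(0,1)$ | $m^{-1/2}$ | $m^{3/2}\log^2m\le c'/\delta$ | $1-o(1)$ as $m\to\infty$ |
| $1\le\lvert a_j\rvert\le2,\ \lvert v_j\rvert\le\frac12$ | $1$ | $m\le c'/\delta$ | always |
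| same range | $m^{-1/2}$ | $m\le c'/\delta^2$ | always |
| same range | $1/m$ | $\delta\le c'$, any $m$ | always |

**Proof:** In the Gaussian case, union bounds and the law of large numbers give

$$\gamma\ge\frac1{m\sqrt{\log m}},\qquad R^2\le3\log m,\qquad Z\ge m$$

with probability $1-o(1)$. In the other cases, $\gamma\ge1/2$, $R^2\le5$ and $Z\ge m/4$. Substitute these bounds in (4). ∎

A Taylor expansion shows that the least eigenvalue of the limiting Gaussian tangent kernel on (1) has order $\delta^6$. Thus the necessary width grows at least polynomially in the inverse of this eigenvalue, even for two samples with bounded labels.

The number of samples cannot be reduced.

**Proposition 1.** *On one sample with input $x\ne0$, gradient flow converges to zero loss from almost every initialization.*

**Proof:** The residual keeps its sign, and by symmetry we take it to be positive. Suppose its limit is not zero. After a change of time, each neuron follows the ascent flow of $a\tanh(vx)$ forever. These quantities increase and have a bounded sum, so each is bounded.

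If one of them becomes positive, then $|v|$ increases and $|a|$ grows at least linearly, which is a contradiction. Otherwise $a^2+v^2$ is non-increasing, and each neuron converges to the only critical point, the origin. The origin is a hyperbolic saddle, so its stable set has measure zero. ∎

### 3.2 Going from One Hidden Layer to Any Depth

Let $K\ge2$. Put $\mathbf e=(\mathbf e_1+\mathbf e_2)/\sqrt2$ and $\mathbf e'=(\mathbf e_1-\mathbf e_2)/\sqrt2$. The three samples are

$$\mathbf x_\xi=\delta(\mathbf e+\xi\mathbf e'),\qquad y_\xi=\xi^2,\qquad\xi\in\{-1,0,1\}.\tag{7}$$

They lie in the unit cube for small $\delta$.

Only $p=W_1\mathbf e$ and $q=W_1\mathbf e'$ affect the loss, and the rest of $W_1$ does not move. We therefore identify $W_1$ with $(p,q)$ and $\mathbf e$ with $(1,0)^\top$. Define

$$P=W_L\cdots W_2\,p,\qquad q_1=q,\qquad q_l=W_l\cdots W_2\,q,\qquad r=|\mathbf w|/\sqrt L,$$

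$$D_l=W_{l+1}^\top W_{l+1}-W_lW_l^\top,\qquad\Delta=1+|q|^2+\sum_{l<L}|D_l| .$$

Direct differentiation shows that each $D_l$ is conserved along both $\nabla P$ and $\nabla q_L$.

For a tuple $u=(u_1,\dots,u_{L-1})$ of unit vectors, one for each hidden layer, let

$$U(u)=\big(u_1\mathbf e^\top,\ u_2u_1^\top,\ \dots,\ u_{L-1}^\top\big).$$

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ when both directions hold. Constants may depend on the architecture and the initial point, but not on $\delta$.

**Lemma 2.** *If $r/\sqrt\Delta$ is sufficiently large, then $P\neq0$. If moreover $P>0$, then for some $u$,*

$$\mathbf w=rU(u)+O(\sqrt\Delta),\qquad P=r^L+O(r^{L-1}\sqrt\Delta),\qquad\nabla P=r^{L-2}\big(\mathbf w+O(\sqrt\Delta)\big).$$

**Proof:** Write $W_L=\varrho\,u_Lu_{L-1}^\top$ with $u_L=1$ and $\varrho=|W_L|$. Suppose inductively that $W_{l+1}=\varrho\,u_{l+1}u_l^\top+O(\sqrt\Delta)$. For every unit vector $b$, the definition of $D_l$ gives

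$$\big|\,|W_l^\top b|-|W_{l+1}b|\,\big|\le\sqrt\Delta .$$

Apply this to $b\perp u_l$ and to $b=u_l$. We get $W_l=\varrho\,u_lu_{l-1}^\top+O(\sqrt\Delta)$ for a unit vector $u_{l-1}$.

At the first layer, $|q|\le\sqrt\Delta$ allows us to replace $u_0$ by $\pm\mathbf e$. Also $\varrho=r+O(\sqrt\Delta)$. Thus $P=\pm r^L+O(r^{L-1}\sqrt\Delta)$, and $P>0$ selects the plus sign. The gradient estimate follows because $\nabla P$ is a homogeneous polynomial map and $\nabla P(rU(u))=r^{L-1}U(u)$. ∎

Early training will follow the ascent flow

$$\frac{d\mathbf w}{d\tau}=\nabla P(\mathbf w).\tag{8}$$

**Lemma 3.** *For almost every initial point, the maximal forward solution of (8) satisfies $r\to\infty$ and $\mathbf w/r\to U(u^*)$ for some $u^*$. The coordinates of each $u_l^*$ are nonzero and have distinct absolute values.*

**Proof:** The function $P$ is affine in each scalar weight, so $\nabla P$ is divergence free.

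Let $X$ be the set of points whose forward orbits stay in a given closed ball, and let $\Phi$ be the time-one map. Then $\Phi(X)\subseteq X$, and the two sets have the same volume. Hence $\int_XP\circ\Phi=\int_XP$. But $P\circ\Phi>P$ outside the null set of critical points, so $X$ is null. Almost every orbit is therefore unbounded.

Along any orbit, $P$ is non-decreasing and $d|\mathbf w|^2/d\tau=2LP$. On an unbounded orbit, $P$ is thus eventually positive and $r\to\infty$. The quantity $\Delta$ is constant. In the time $ds=r^{L-2}d\tau$, Lemma 2 gives $d\mathbf w/ds=\mathbf w+O(1)$. So $r$ grows exponentially in $s$, and $\mathbf w/r$ has integrable speed $O(1/r)$. By Lemma 2, its limit has the form $U(u^*)$.

For an orthogonal matrix $\Omega$, the map $(W_l,W_{l+1})\mapsto(\Omega W_l,W_{l+1}\Omega^\top)$ preserves volume and commutes with (8). It sends $u_l^*$ to $\Omega u_l^*$. For Haar-almost every $\Omega$, this vector has the stated properties. Fubini's theorem finishes the proof. ∎

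We next rescale the network. For a scale $A>0$, write $\mathbf w=A\omega$. Then

$$f_{A\omega}\big(\delta(\xi_0\mathbf e+\xi\mathbf e')\big)=\delta A^L\,F(\xi_0,\xi),\tag{9}$$

where $F$ is the network with weights $\omega$ and layer activations

$$\sigma_l(z)=\frac{\tanh(\sqrt{\eta_l}\,z)}{\sqrt{\eta_l}},\qquad\eta_l=\delta^2A^{2l}.$$

The function $F$ is smooth in its inputs, its weights and the $\eta_l$. At $\eta=0$ it is the linear network.

From now on, $A$ is defined by $\delta A^L=2/3$. Thus $A\to\infty$ as $\delta\to0$, and $\eta_l\lesssim A^{-2}$ for $l<L$. Put

$$G(\omega)=Q(A\omega)-\tfrac13 .$$

**Lemma 4.** *Suppose all coordinates of $u^*$ are positive. On every sufficiently small ball $\mathcal B$ centered at $U(u^*)$, the following hold for all small $\delta$.*

1. *$G\ge0$, with equality only if all three outputs equal $2/3$.*
2. *$|\nabla G|^2\gtrsim\delta^2A^2G$.*
3. *If $\omega$ is within $O(A^{-1}\log A)$ of some $U(u)$, then $G\lesssim|\nabla G|^2+\delta^2(\log A)^{2L}$.*

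**Proof:** In this proof, $W_l$, $p$ and $q_l$ refer to the rescaled weights $\omega$. Let $\varphi(\xi)=\frac23F(1,\xi)$ for $|\xi|\le1$. Define its mean, slope and bend by

$$E=\frac{\varphi(1)+\varphi(0)+\varphi(-1)}3,\qquad S=\frac{\varphi(1)-\varphi(-1)}2,\qquad B=\varphi(0)-\bar\varphi,$$

where $\bar\varphi=(\varphi(1)+\varphi(-1))/2$. An orthogonal decomposition of the residual gives

$$G=\tfrac32\big(E-\tfrac23\big)^2+S^2+\tfrac23B+\tfrac13B^2 .\tag{10}$$

*Concavity.* Let $z_{lj}$ be the pre-activation of neuron $j$ in layer $l$, and put $z_L=F$. Let $\beta_{lj}$ be the derivative of $F$ with respect to that neuron's output. For any two input derivatives $\partial,\partial'$, the chain rule gives

$$\partial\partial'F=\sum_{l<L}\sum_j\beta_{lj}\,\sigma_l''(z_{lj})\,\partial z_{lj}\,\partial'z_{lj}.\tag{11}$$

At $\omega=U(u^*)$ and $\eta=0$, we have $z_{lj}=\beta_{lj}=u^*_{lj}>0$ for every $\xi$. By continuity, throughout $\mathcal B$,

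$$z_{lj}\asymp1,\qquad\beta_{lj}\asymp1,\qquad-\sigma_l''(z_{lj})\asymp\eta_l .$$

These constants remain valid when $\mathcal B$ is shrunk.

Put $V=\sum_{l<L}\eta_l|q_l|^2$. Since $\sigma_l'=1+O(\eta_l)$, induction on $l$ gives

$$\partial_\xi z_l=q_l+O\Big(\sum_{k<l}\eta_k|q_k|\Big)=q_l+O(\sqrt V/A),\qquad l\le L.\tag{12}$$

By (11) and (12), $-\varphi''(\xi)\asymp V$ uniformly on $[-1,1]$. Hence $B\asymp V$, and (10) gives

$$G\asymp\big(E-\tfrac23\big)^2+S^2+V .\tag{13}$$

This proves part 1.

*Three directional derivatives.* Scaling $q$ is the same as scaling $\xi$. Therefore

$$q\cdot\nabla_qG=(1-\bar\varphi)\big(\varphi'(-1)-\varphi'(1)\big)+S\big(\varphi'(1)+\varphi'(-1)\big).$$

Here $1-\bar\varphi$ is close to $1/3$, so the first term is $\asymp V$. The second term is $2S^2+O(|S|V)$. Since $|S|$ is small on a small ball,

$$S^2+V\lesssim|q|\,|\nabla G| .\tag{14}$$

Scaling the last layer gives

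$$W_L\cdot\nabla_{W_L}G=3\big(E-\tfrac23\big)E+2S^2+\tfrac23(1+B)B .$$

Together with (14), this yields

$$\big|E-\tfrac23\big|\lesssim|\nabla G| .\tag{15}$$

Since $|q|^2\le V/\eta_1$, inequality (14) implies $\eta_1(S^2+V)\lesssim|\nabla G|^2$. With (13), (15) and $\eta_1=\delta^2A^2$, this proves part 2.

For the third derivative, move $q$ in the direction $p$. Put $\chi(\xi)=\frac23\partial_{\xi_0}F(1,\xi)$, which is $\asymp1$. Then

$$p\cdot\nabla_qG=(\bar\varphi-1)\big(\chi(1)-\chi(-1)\big)+S\big(\chi(1)+\chi(-1)\big).$$

By (11) and (12), $\chi'=O(\sqrt V)$. Thus $|S|\lesssim|\nabla G|+\sqrt V$, and so

$$G\lesssim|\nabla G|^2+V .\tag{16}$$

*The size of $V$.* Suppose $\omega=U(u)+O(\zeta)$, where $\zeta=A^{-1}\log A$. Then $|q_1|\lesssim\zeta$. For $2\le l<L$, the component of $q_l$ orthogonal to $u_l$ is $O(\zeta|q_{l-1}|)$, while

$$q_L=u_l\cdot q_l+O(\zeta|q_l|).$$

Hence $|q_l|\lesssim|q_L|+\zeta|q_{l-1}|$, and by induction $|q_l|\lesssim|q_L|+\zeta^l$.

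The slope $S$ is the average of $\varphi'$. So (12) with $l=L$ gives $|q_L|\lesssim|S|+\sqrt V\lesssim\sqrt G$. Therefore

$$V\lesssim A^{-2}G+\sum_{l<L}\delta^2(A\zeta)^{2l}\lesssim A^{-2}G+\delta^2(\log A)^{2L}.$$

Substituting in (16) and absorbing the term $A^{-2}G$ proves part 3. ∎

**Theorem 2.** *Fix $K\ge2$, any depth $L\ge2$ and any hidden widths. For almost every initial point there is $\delta_0>0$ such that the following holds for every $0<\delta<\delta_0$.*

*Gradient flow on (7) converges to a local minimum with $Q=1/3$. At this minimum, the network outputs $2/3$ on all three samples, and no neuron is dead or duplicated. The same holds for gradient descent whenever $\sup_kh_k$ is sufficiently small, depending on $\delta$ and the initial point.*

**Proof:** Take an initial point covered by Lemma 3. Changing the signs of all weights into and out of a neuron commutes with training, so we may assume that $u^*$ is positive.

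Choose a ball $\mathcal B$ as in Lemma 4, and denote its radius by $4\epsilon$. No neuron is dead on $\mathcal B$, since all $z_{lj}$ and $\beta_{lj}$ are positive there. The coordinates of each $u_l^*$ are distinct, so after shrinking $\mathcal B$, no two neurons in a layer have equal or opposite incoming weights.

*Step 1: alignment.* In the time $\tau=2\delta t$, the vector field is $-\nabla Q/(2\delta)$. As $\delta\to0$, it converges locally uniformly to $\nabla P$.

Fix a large constant $R_0$. By Lemma 3 and continuous dependence on the vector field, for all small $\delta$ there is a time $t_0$ at which

$$r>R_0,\qquad P>0,\qquad|\mathbf w/r-U(u^*)|<\epsilon,\qquad\Delta\le\Delta(0)+1 .$$

Moreover, $r(t_0)$ stays bounded as $\delta\to0$. The implicit constants below do not depend on $R_0$.

*Step 2: growth to the scale $A$.* From $t_0$ on, use the time $ds=\delta r^{L-2}dt$, starting at $s=0$. While $1\le r\le2A$, apply (9) with the scale $r$ in place of $A$. All the $\eta_l$ are then $O(r^{-2})$, so

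$$f(\mathbf x_\xi)=\delta(P+\xi q_L)+O(r^{-2}),\qquad\nabla f(\mathbf x_\xi)=\delta\nabla(P+\xi q_L)+O(\delta r^{L-3}).$$

It follows that

$$\frac{d\mathbf w}{ds}=r^{2-L}\big[(2-3\delta P)\nabla P-2\delta q_L\nabla q_L\big]+O(1/r).$$

The bracket conserves every $D_l$ and does not increase $|q|$. The error term changes $\Delta$ at rate $O(1)$. Hence $\Delta\lesssim1+s$.

As long as $r$ exceeds a large multiple of $\sqrt{1+s}$, Lemma 2 applies and $P$ cannot change sign. Also $\delta q_L=O(\sqrt\Delta/r)$. We obtain

$$\frac{d\mathbf w}{ds}=2\Big(1-\frac{r^L}{A^L}\Big)\mathbf w+O(\sqrt{1+s}).\tag{17}$$

For large $R_0$ and then small $\delta$, we claim that

$$\min\{R_0e^s,\ A/2\}<r<2A\qquad\text{for }0\le s\le2\log^2A .$$

Equation (17) is valid up to a first contact with either barrier. It gives $dr/ds>r$ on the lower barrier and $dr/ds<0$ on the upper one. So no contact occurs.

By (17), the total movement of $\mathbf w/r$ on this interval is

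$$\lesssim\int\frac{\sqrt{1+s}}r\,ds\lesssim\frac1{R_0}+\frac{\log^3A}A .$$

We make this less than $\epsilon$. For $s\ge\log A$ we have $r\in[A/2,2A]$, and (17) gives

$$\frac d{ds}|r-A|\le-c|r-A|+C\log A .$$

Thus $|r-A|\lesssim\log A$ throughout $I=[\log^2A,\ 2\log^2A]$. On $I$, the point $\omega=\mathbf w/A$ is within $2\epsilon+o(1)$ of $U(u^*)$. By Lemma 2, it is also within $O(A^{-1}\log A)$ of some $U(u)$.

*Step 3: fast decay.* On $I$ we have $ds\asymp A^{-2}dt$ and $dG/dt=-A^{-2}|\nabla G|^2$. Part 3 of Lemma 4 gives

$$\frac{dG}{ds}\le-cG+C\delta^2(\log A)^{2L}.$$

Since $e^{-c\log^2A}=o(\delta^2)$, at the end of $I$ we have

$$G\lesssim\delta^2(\log A)^{2L}.\tag{18}$$

*Step 4: capture.* While $\omega\in\mathcal B$, part 2 of Lemma 4 gives

$$-\frac d{dt}\sqrt G=\frac{|\nabla G|\,|\dot\omega|}{2\sqrt G}\gtrsim\delta A\,|\dot\omega| .$$

By (18), the entire remaining path in $\mathcal B$ has length $O((\log A)^L/A)=o(1)$. The flow therefore never leaves $\mathcal B$ and converges to an interior point. Part 2 also forces $G\to0$. By part 1, the limit is a local minimum with the stated outputs.

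*Step 5: gradient descent.* Fix $\delta$. With small steps, the iterates follow the flow over the finite time needed to reach (18). They thus reach a point within $3\epsilon$ of $U(u^*)$ at which (18) holds.

On $\mathcal B$, small steps satisfy the descent inequality

$$G_k-G_{k+1}\ge\tfrac12|\nabla G_k|\,|\omega_{k+1}-\omega_k| .$$

By part 2 of Lemma 4,

$$\sqrt{G_k}-\sqrt{G_{k+1}}\gtrsim\delta A\,|\omega_{k+1}-\omega_k| .$$

This gives the same length bound as in Step 4, so the iterates stay in $\mathcal B$ and converge. Finally, $G_{k+1}\le(1-c\delta^2h_k)G_k$, and $\sum_k h_k=\infty$ gives $G_k\to0$. ∎

### 3.3 Does the Disparity Matrix Degenerate?

It remains to show that the failure occurs without any loss of rank at an iterate. The use of analyticity here follows Nguyen and Hein (2017).

**Theorem 3.** *Fix $K\ge2$, any $N$ frequencies, and any architecture whose hidden widths are at least $\max\{K,N,3\}$. Let the initial weights have any distribution with a density, and let $\varepsilon>0$. For every sufficiently small $\delta$ there is $\bar h>0$ such that, for the samples (7) and any step sizes $h_k\le\bar h$ with $\sum_kh_k=\infty$:*

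1. *the global minimum of $Q$ is zero;*
2. *almost surely, $\mathbf H(\mathbf w^{(k)})$ has rank $N$ and $\mathbf J(\mathbf w^{(k)})$ has rank $3$ for every $k$;*
3. *with probability at least $1-\varepsilon$, the iterates converge to a local minimum with $Q=1/3$.*

**Proof:** Part 3 follows from Theorem 2 by dominated convergence, first as $\delta\to0$ and then as $\sup_kh_k\to0$.

For the other parts, choose the first $L-2$ layers so that $K$ neurons in each apply tanh coordinatewise and the rest output zero. These layers compute a continuous injection $\Psi:[0,1]^K\to[0,1]^K$ that vanishes only at the origin. When $L=2$, take $\Psi$ to be the identity. A neuron in the last hidden layer can then compute $\tanh(b\cdot\Psi(\mathbf x))$ for any $b\in\mathbb R^K$.

We claim that no nonzero finite complex measure $\nu$ on $[0,1]^K\setminus\{0\}$ annihilates all these functions. Suppose that $\nu$ does. All odd Taylor coefficients of tanh are nonzero, so the image measure $\Psi_*\nu$ annihilates every monomial of odd degree. The difference between $\Psi_*\nu$ and its reflection through the origin then annihilates every polynomial, and so vanishes. These two measures are carried by disjoint sets. Hence $\Psi_*\nu=0$, and $\nu=0$.

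Apply the claim to linear combinations of the $N$ measures $e^{-2\pi i\mathbf k\cdot\mathbf x}d\mathbf x$. It yields $N$ neurons whose output weights give independent rows of $\mathbf H$. Apply it also to measures on the three inputs. It yields three neurons whose output weights give independent rows of $\mathbf J$. Solving for these three output weights proves part 1.

A maximal minor of each matrix is therefore a nonzero analytic function of $\mathbf w$. Both matrices have full rank outside a null set.

Finally, take $\bar h$ with $\bar h\,|\nabla^2Q(0)|<1$. The Jacobian determinant of each update map, $\det(I-h_k\nabla^2Q)$, is analytic and nonzero at the origin. So each update map is a local diffeomorphism almost everywhere, and its preimages of null sets are null. A countable union over $k$ proves part 2. ∎

Theorem 3 contradicts Theorem 2 of Jiang (2019) and the probability-one conclusion drawn from it. The rank of $\mathbf J$ drops only in the limit. The weights at which it drops form a null set, but that set attracts training with probability arbitrarily close to one.

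## 4 Final Remarks

We have shown that full rank along the iterates does not make the training of large networks behave like convex optimization. For every fully connected tanh architecture and every initial density, the infimum over three-sample training sets of the probability of reaching zero loss is zero. A valid guarantee must therefore use quantitative information about the data. For one hidden layer, Corollary 1 shows that this dependence is at least polynomial.

The failure results extend to networks whose biases are trained and initialized at zero, if the inputs may lie in $[-1,1]^K$. Add the reflected sample $(-\mathbf x,-y)$ for every sample. The objective is then an even function of the bias vector, so the biases remain zero. The other weights follow the dynamics above at twice the speed.

Several questions remain open. We have not treated randomly initialized biases, minibatch noise or large step sizes. Theorem 2 gives no explicit rate for $\delta_0$ in deep networks. We also do not know whether the exponents in Corollary 1 are optimal.

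## References

- S. Arora, N. Cohen and E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. *ICML*, 2018.
- E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. *JMLR*, 2025.
- L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
- T. Ding, D. Li and R. Sun. Suboptimal local minima exist for wide neural networks with smooth activations. *Mathematics of Operations Research*, 2022.
- S. Du, J. Lee, H. Li, L. Wang and X. Zhai. Gradient descent finds global minima of deep neural networks. *ICML*, 2019.
- D. Holzmüller and I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. *JMLR*, 2022.
- Z. Ji and M. Telgarsky. Gradient descent aligns the layers of deep linear networks. *ICLR*, 2019.
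- H. Jiang. Why learning of large-scale neural networks behaves like convex optimization. arXiv:1903.02140, 2019.
- A. Kumar and J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. *TMLR*, 2025.
- D. Li, T. Ding and R. Sun. On the benefit of width for neural networks: disappearance of basins. *SIAM Journal on Optimization*, 2022.
- Q. Nguyen and M. Hein. The loss surface of deep and wide neural networks. *ICML*, 2017.
- S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. *IEEE Journal on Selected Areas in Information Theory*, 2020.
- H. Petzka and C. Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. *JMLR*, 2021.
- B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 1963.
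- H. Zhou, Q. Zhou, T. Luo, Y. Zhang and Z.-Q. J. Xu. Towards understanding the condensation of neural networks at initial training. *NeurIPS*, 2022.
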